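# Minimax Structured Prediction under Candidate-Wise Regularity, with Output Embeddings Learned by Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output kernel methods predict a structured object by regressing its embedding and then decoding. Their analyses bound the regression error in the Hilbert norm, and usually require a Hilbert–Schmidt regression operator. We assume only that the expected kernel score of each fixed candidate lies in a ball of the input RKHS, so the operator may be unbounded. We learn a finite-dimensional embedding from unpaired outputs and an optimal design on the candidates. If the eigenvalues of the output covariance are $O(j^{-r})$, the excess risk is of order $n^{-1/4}$ for $r>2$, $n^{-1/4}\sqrt{\log n}$ for $r=2$, and $n^{-(r-1)/(2r)}$ for $1<r<2$. These rates are minimax. They improve on the rate $n^{-(r-1)/(4r)}$ that Brogat-Motte et al. (2020) obtained for Output Embedding Learning under stronger assumptions. They are also polynomially faster than any rate at which the regression function can be estimated, and than the rate of that method with any tuning.

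## 1 INTRODUCTION

Predicting a set of labels, a ranking or a molecule means choosing among a very large number of candidates. Output kernel regression handles this by mapping outputs to a Hilbert space, regressing the mapped output on the input, and returning the candidate nearest to the prediction (Weston et al., 2003). With kernel ridge regression (KRR) the method is called IOKR (Brouard et al., 2016). Its excess risk is $O(n^{-1/4})$ when the regression function is given by a Hilbert–Schmidt operator (Ciliberto et al., 2016, 2020).

Brogat-Motte et al. (2020) introduced Output Embedding Learning (OEL), which projects the IOKR prediction on $p$ principal components. These are learned from a mixture, with weights $c$ and $1-c$, of the fitted values and of $m$ unpaired outputs. Their main theorem assumes a Hilbert–Schmidt operator and eigenvalues of exact order $j^{-r}$. It bounds the regression error, and hence the excess risk, by $O(n^{-1/4}+p^{-(r-1)/2})$. It requires $p^r\lesssim\sqrt n$ if $c>0$, and $p^r\lesssim m/\log m$ if $c<1$. They deduce the rate $n^{-(r-1)/(4r)}$ and leave open the statistical benefit of learning the embedding.

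Under further regularity, Brogat-Motte et al. (2022) reach $n^{-1/4}$ up to logarithms, with a constant that can be smaller than that of IOKR. El Ahmad et al. (2024) replace principal components by sketches. Both works keep the Hilbert–Schmidt assumption. For regression, Li et al. (2022) relax it on the input side, and Jin et al. (2023) and Chen and Sanz-Alonso (2026) obtain optimal rates for operators between Sobolev scales. Such results reach structured prediction through a comparison inequality, which bounds the excess risk by the Hilbert norm of the regression error.

The decoder, however, uses only the scores of the candidates. We therefore assume regularity of each score separately, and find that the comparison inequality then loses a power of $n$. The contributions are the following.

- We construct an output embedding from unpaired outputs and a design on the candidates.
- We prove an excess-risk bound under candidate-wise regularity. It holds for arbitrary spectra and every $p$, and it does not depend on the number of candidates.
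- We prove matching lower bounds for all $r>1$ and $c\in[0,1]$, valid even when both marginals are known.
- We prove that, for $c<1$, neither IOKR, nor OEL, nor any bound on the Hilbert-norm regression error can give these rates. In this setting, learning the embedding improves the exponent.

Several ingredients are borrowed. Goh and Jaillet (2016) view structured prediction as estimating the conditional risk of each candidate. Our design step adapts the equivalence theory of Kiefer and Wolfowitz (1960) and Kiefer (1974), and the iteration of Wynn (1970). Lattimore et al. (2020) and Krieg et al. (2024) use designs to turn mean-square bounds into uniform ones. Jin et al. (2023) use one ridge parameter per output direction, in a known basis. Our ridge lemma follows the exchangeability method of Mourtada and Rosasco (2022).

## 2 OUTPUT EMBEDDINGS FROM A DESIGN

**Notations:** The output set $\mathcal Y$ is finite, or more generally compact metric. It carries a continuous kernel $k$ with RKHS $\mathcal H_y$ and feature map $\psi$, where $\|\psi(y)\|\le Q$. For $v\in\mathcal H_y$ we write $v(y)=\langle v,\psi(y)\rangle$ and $\|v\|_\infty=\sup_y|v(y)|\le Q\|v\|$. The input kernel $k_x$ has a separable RKHS $\mathcal H_x$ and a measurable feature map $\phi$, where $\|\phi(x)\|\le\kappa$. Eigenvalues $\sigma_j(\cdot)$ are in decreasing order and padded with zeros. For a projector $P$, we write $P^\perp=I-P$.

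### 2.1 Setting

The risk of $f:\mathcal X\to\mathcal Y$ is $\mathcal R(f)=\mathbb E\|\psi(f(X))-\psi(Y)\|^2$. It is minimized by $f^*=d\circ h^*$, where
$$h^*(x)=\mathbb E[\psi(Y)\mid X=x],\qquad d(v)\in\arg\min_{y\in\mathcal Y}\|v-\psi(y)\|.$$
We write $\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)$ and
$$V=\mathbb E[\psi(Y)\otimes\psi(Y)],\qquad N=\mathbb E[h^*(X)\otimes h^*(X)],\qquad M_c=cN+(1-c)V.$$
By Jensen's inequality, $N\preceq M_c\preceq V$.

We observe $n$ i.i.d. pairs $(x_i,y_i)$. Independently of these, we observe $m$ i.i.d. outputs $y_i'$ and $n$ i.i.d. inputs $x_i'$. The last two samples may depend on each other, so both can come from a second set of labeled pairs. The IOKR estimate with parameter $\mu$ is
$$\hat h_\mu(x)=\sum_{i=1}^n\alpha_i(x)\psi(y_i),\qquad \alpha(x)=(K_x+n\mu I)^{-1}\big(k_x(x_i,x)\big)_{i\le n},$$
where $K_x$ is the input Gram matrix. OEL decodes the projection of $\hat h_\mu(x)$ on the top $p$ eigenvectors of
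$$\hat M_c=\frac cn\sum_{i=1}^n\hat h_\mu(x_i)\otimes\hat h_\mu(x_i)+(1-c)\hat V,\qquad \hat V=\frac1m\sum_{i=1}^m\psi(y_i')\otimes\psi(y_i').$$

### 2.2 The estimator

The hyperparameters are an integer $p\ge1$ and two numbers $t,\lambda>0$. Let $U_0$ be the truncation of $\hat V$ to its top $p$ eigenvalues, and set
$$U=U_0+tI,\qquad S_U=\sum_{j\le p}\sqrt{\sigma_j(U_0)+t},\qquad \Gamma=(QS_U)^{2/3},\qquad \tau=\frac{Q^2t}p .$$

**Design:** A design $\pi$ is a finitely supported probability on $\mathcal Y$. Define
$$\xi(y)=U^{1/2}\psi(y),\qquad T=\int\xi\otimes\xi\,d\pi,\qquad \chi(u)=\frac1{p(u+\tau)}+\frac1{\Gamma(u+\tau)^{2/3}}.$$
We call $\pi$ *balanced* if
$$\langle\xi(y),\chi(T)\xi(y)\rangle\le5\quad\text{for all }y\in\mathcal Y.\tag{1}$$

**Embedding:** For a balanced design, let $(\tau_j,e_j)_{j\le q}$ be the orthonormal eigenpairs of $T$ with $\tau_j>\tau$. Put
$$g_j=\sqrt{\tau_j}\,U^{-1/2}e_j,\qquad a_j=\frac{U^{1/2}e_j}{\sqrt{\tau_j}},\qquad \omega_j=\frac1p+\frac{\tau_j^{1/3}}\Gamma.\tag{2}$$
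The encoder is $y\mapsto(g_j(y))_{j\le q}$, and the map back to $\mathcal H_y$ is $z\mapsto\sum_jz_ja_j$. Together they define an oblique projection $\Pi v=\sum_j\langle g_j,v\rangle a_j$.

**Regression:** Let $\mu=\lambda/p$ and $\lambda_j=\lambda\omega_j\ge\mu$. Let $\bar h=\hat h_\mu/\max(1,\|\hat h_\mu\|/Q)$ be the clipped IOKR estimate. Let $\hat P$ project on the top $2p$ eigenvectors of $\frac1n\sum_i\bar h(x_i')\otimes\bar h(x_i')$. The predictor is $\hat f=d\circ\hat h$, with
$$\hat h(x)=\hat P\hat h_\mu(x)+\sum_{j\le q}\big\langle g_j,\hat h_{\lambda_j}(x)-\hat h_\mu(x)\big\rangle\,a_j.\tag{3}$$
The first summand is a lightly regularized estimate of OEL type. The second corrects it using the scalar ridge regressions of the learned coordinates $g_j(Y)$.

> **Algorithm 1 (Training)**
> 1. Compute $U$ by kernel PCA of the unpaired outputs. Set $\ell=\|U\|/t$ and $\epsilon=1/(4p\ell^2)$.
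> 2. Start from a point mass $\pi$. While some $y$ violates (1), replace $\pi$ by $(1-\epsilon)\pi+\epsilon\delta_y$.
> 3. Compute the embedding (2) and the projector $\hat P$, and return (3).

**Training computational complexity.** Every vector above is a finite combination of output features, so Gram matrices suffice. By Lemma 6.1, Step 2 makes at most $16p\ell^3$ updates, where $\ell\le1+Q^2/t$. Each update scans the candidates once.

**Decoding computational complexity.** The same lemma gives $q<2p$, so $\hat h$ takes values in a space of dimension less than $4p$. For finite $\mathcal Y$, scoring all candidates costs $O(p|\mathcal Y|)$ per test point, as for OEL.

## 3 THEORETICAL ANALYSIS

We start from the standard plug-in argument, keeping the uniform norm over candidates.

**Lemma 3.1.** *For every measurable $h:\mathcal X\to\mathcal H_y$, we have $\mathcal E(d\circ h)\le4\,\mathbb E_X\|h(X)-h^*(X)\|_\infty$.*

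Replacing $\|\cdot\|_\infty$ by $Q\|\cdot\|$ would give the usual comparison inequality. Our analysis avoids this step.

**Assumption 1.** *There are $c\in[0,1]$, $r>1$ and $\Omega>0$ such that $\sigma_j(M_c)\le\Omega j^{-r}$ for all $j$.*

This is the upper half of the spectral assumption of Brogat-Motte et al. (2020). For $c<1$ it constrains the whole output covariance $V$. For $c=1$ it constrains only the signal.

**Assumption 2 (candidate-wise regularity).** *For every $y\in\mathcal Y$ there is $w_y\in\mathcal H_x$ with $\|w_y\|\le R$ and $\mathbb E[k(y,Y)\mid X]=w_y(X)$ almost surely.*

If $h^*=H\phi$ with $H$ Hilbert–Schmidt, this holds with $R\le Q\|H\|\le Q\|H\|_{\rm HS}$. The converse fails even for the identity map. Take $Y=X$ uniform on the circle, and let $k$ and $k_x$ have Fourier coefficients $(1+|j|)^{-r}$ and $(1+|j|)^{-r'}$, with $r,r'>1$. Then Assumption 1 holds, and $H$ is diagonal with entries $(1+|j|)^{(r'-r)/2}$. It is Hilbert–Schmidt only for $r'<r-1$, and bounded only for $r'\le r$. Since $\|w_y\|^2=\sum_j(1+|j|)^{r'-2r}$, Assumption 2 holds for all $r'<2r-1$.

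**Theorem 3.2 (Excess-risk bound).** *Suppose Assumption 2 holds. Let $n,m,p\ge1$ and*
$$\lambda\ge\frac{\kappa^2p}n,\qquad t\ge\max\Big\{\frac{Q^2}m,\ \sigma_{p+1}(V),\ \frac1p\sum_{j>p}\sigma_j(V)\Big\}.\tag{4}$$
*Put $S=\sum_{j\le p}\sqrt{\sigma_j(V)+t}$. Then, for an absolute constant $C$,*
$$\mathbb E\,\mathcal E(\hat f)\le C\Bigg[\underbrace{\frac{Q\kappa S}{\sqrt{\lambda n}}+\Big(R+\frac{Q^2}\kappa\Big)\sqrt\lambda}_{\text{estimation of the scores}}+\underbrace{Q\sqrt{\sum_{j>p}\sigma_j(N)}}_{\text{discarded signal}}\Bigg].$$

The bound has the same form as the OEL bound, with $R$ in place of the Hilbert–Schmidt norm. The dimension enters the variance through $S$. The last term involves only the signal covariance $N$, the smallest of the operators $M_c$.

To state the rates, define
$$\varepsilon_n(r,c)=\begin{cases}n^{-1/4}&c<1,\ r>2,\\ n^{-1/4}\sqrt{\log n}&c<1,\ r=2,\\ n^{-(r-1)/(2r)}&c<1,\ 1<r<2,\\ n^{-(r-1)/(4r-2)}&c=1.\end{cases}$$

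**Corollary 3.3.** *Suppose Assumptions 1 and 2 hold and $n\ge2$.*

- *If $c<1$, take $p=\lfloor n^{1/\max(r,2r-2)}\rfloor$ and $m\ge p^{\min(r,2)}$.*
- *If $c=1$, take $p=\lfloor n^{1/(2r-1)}\rfloor$ and $m\ge p$.*

*For suitable $t$ and $\lambda$, we have $\mathbb E\,\mathcal E(\hat f)\le C'\varepsilon_n(r,c)$, where $C'$ depends only on $r,c,\Omega,Q,\kappa,R$.*

Each of these rates is polynomially faster than $n^{-(r-1)/(4r)}$. For $c<1$ and $r\le2$ the exponent doubles. Taking $m=n$ always suffices, and $m\ge n^{1/(r-1)}$ suffices when $r>2$.

**Remark 3.1 (High probability and adaptation).** Suppose only $n$ labeled pairs are given, and $r,c,\Omega,R$ are unknown. For $\delta\in(0,1)$, let $L=\lceil\log_2(2/\delta)\rceil$, and assume $n'=\lfloor n/(4L)\rfloor\ge2$. Sample splitting and hold-out selection give excess risk $O(\varepsilon_{n'}(r,c))$ with probability at least $1-\delta$. The proof is in Section 6.3.

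**Remark 3.2 (Scope).** On the smaller class where $\|H\|_{\rm HS}$ is bounded, IOKR already attains $n^{-1/4}$ for every $r$. So does OEL with $c=0$ and $p,m$ large enough. We do not improve that rate. Our results show that it survives under candidate-wise regularity exactly when $c<1$ and $r>2$, and they give the optimal rate in all other cases.

## 4 OPTIMALITY AND COMPARISON

Let $\mathcal P_{r,c}$ be the class of problems (spaces, kernels and distribution) satisfying both assumptions with $Q=\kappa=R=\Omega=1$. Since $M_c\preceq V$, we have $\mathcal P_{r,0}\subset\mathcal P_{r,c}$. Below, a *family* is a finite set of problems that share finite spaces $\mathcal X,\mathcal Y$, both kernels and both marginals. Estimators may know the family, so unpaired data are of no use to them.

**Theorem 4.1 (Lower bounds).** *For each $r>1$ there is $c_r>0$ such that the following hold for all large $n$.*

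*(i) For each $c\in[0,1]$, there is a family in $\mathcal P_{r,c}$ on which every predictor $\tilde f$ trained on $n$ pairs has $\max\mathbb E\,\mathcal E(\tilde f)\ge c_r\,\varepsilon_n(r,c)$.*

*(ii) There is a family in $\mathcal P_{r,0}$ on which every estimator $\tilde h$ has $\max\mathbb E\|\tilde h(X)-h^*(X)\|\ge c_r\,n^{-(r-1)/(4r-2)}$.*

*(iii) There is a problem in $\mathcal P_{r,0}$ on which, with probability at least $1/2$, IOKR and OEL have excess risk at least $c_r\,n^{-(r-1)/(4r-2)}$. This holds simultaneously for all ridge parameters, mixing weights and $p,m\ge1$. It also holds when the projector uses its own ridge parameter, as in Brogat-Motte et al. (2022).*

The table compares the exponents $a$ in the rates $n^{-a}$, ignoring the logarithm at $r=2$.

| | general $r$ | $r=3/2$ | $r=3$ |
|---|---|---|---|
| Rate stated by Brogat-Motte et al. (2020), Hilbert–Schmidt case | $\frac{r-1}{4r}$ | $1/12$ | $1/6$ |
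| Limit on $\mathcal P_{r,0}$ for IOKR, for OEL, and for any regression bound | $\frac{r-1}{4r-2}$ | $1/8$ | $1/5$ |
| Algorithm 1, minimax on $\mathcal P_{r,0}$ | $\min\{\frac14,\frac{r-1}{2r}\}$ | $1/6$ | $1/4$ |

The OEL theorem is stated for the regression error, so we record what becomes of that quantity. This side result uses the direction-wise ridge of Jin et al. (2023) in the eigenbasis $(\hat\sigma_j,\hat u_j)$ of $\hat V$.

**Proposition 4.2.** *Suppose Assumption 2 holds and $t$ satisfies (4). Let $\check h=\sum_{j\le p:\,\hat\sigma_j\ge t}\langle\hat u_j,\hat h_{\mu_j}\rangle\hat u_j$, with $\mu_j=\kappa^2\hat\sigma_j/(nt)$. Then*
$$\mathbb E\|\check h(X)-h^*(X)\|^2\le\frac{R^2\kappa^2}{nt}+15pt.$$

Under Assumption 1 with $c<1$ and $m\ge p^r$, we may take $t\asymp p^{-r}$. For $p^r\lesssim\sqrt n$ this recovers, in expectation, the order of the OEL bound. For $p\asymp n^{1/(2r-1)}$ it shows that (ii) is sharp.

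## 5 CONCLUSION

We determined the minimax excess risk of output kernel prediction when regularity is assumed one candidate at a time. When the output covariance decays polynomially, prediction is polynomially easier than surrogate regression. An embedding that accounts for both the output distribution and the candidates attains the optimal rate, whereas IOKR and its principal component projections do not. We have not shown that our embedding dimension is minimal, and we have not evaluated the method empirically.

## 6 Supplementary Materials

Section 6.1 fixes notation and states the cited tools. Section 6.2 proves the lemmas, Section 6.3 the upper bounds, and Section 6.4 the lower bounds.

### 6.1 Notations and definitions

Expectations include an independent test input $X$, which we often omit from the notation. Put $\nu_p=\sum_{j>p}\sigma_j(N)$. We split $\hat h_\mu-h^*=B_\mu+Z_\mu$ into bias and noise:
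$$B_\mu(x)=\sum_i\alpha_i(x)h^*(x_i)-h^*(x),\qquad Z_\mu(x)=\sum_i\alpha_i(x)\big(\psi(y_i)-h^*(x_i)\big).$$
Ties are broken measurably. By continuity, the violators in Algorithm 1 can be taken from a fixed countable dense set.

We use three published inequalities.

- **Horn** (Horn and Johnson, 1991, Theorem 3.3.14). The singular values of matrices satisfy $\sum_{j\le p}s_j(AB)^a\le\sum_{j\le p}(s_j(A)s_j(B))^a$ for all $a>0$.
- **Lieb–Tropp** (Tropp, 2012, Lemma 3.4). Independent bounded symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_iG_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{G_i}$.
- **Le Cam** (Tsybakov, 2009, Lemma 2.3). Probabilities satisfy $\int\min(dP,dP')\ge\frac12\big(\int\sqrt{dP\,dP'}\big)^2$.

### 6.2 Lemmas

**Proof of Lemma 3.1.** Up to a constant, the conditional risk of $y$ is $k(y,y)-2\langle h^*(x),\psi(y)\rangle$. The point $d(h(x))$ minimizes the same expression with $h$ in place of $h^*$. The two expressions differ by at most $2\|h(x)-h^*(x)\|_\infty$ at every $y$. Apply this at $d(h(x))$ and at $f^*(x)$. ∎

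The next lemma contains the main argument. It controls the coordinates of all candidates at once, while each $g_j$ is a combination of candidates and inherits their regularity.

**Lemma 6.1 (Design).** *Let $U=U_0+tI$, where $t>0$ and $U_0$ is any positive operator of rank at most $p$. Step 2 of Algorithm 1 reaches a balanced design after at most $16p\ell^3$ updates. For any balanced design, $q<2p$ and the following hold.*

*(a) $\|\sum_jz_ja_j\|_\infty^2\le10\sum_jz_j^2/\omega_j$ for all $z\in\mathbb R^q$.*

*(b) $\|(I-\Pi)v\|_\infty^2\le10\,Q^2t\,\|U^{-1/2}v\|^2$ for all $v\in\mathcal H_y$.*

*(c) Under Assumption 2, there are $w_j\in\mathcal H_x$ with $\langle g_j,h^*(X)\rangle=w_j(X)$ almost surely and $\sum_j\|w_j\|^2\le R^2$.*

*(d) For every positive trace-class operator $A$,*
$$\sum_j\frac{\langle g_j,(4U+A)g_j\rangle}{\omega_j^2}\le9Q^2\Big(S_U+\frac{\operatorname{tr}A^{3/2}}t\Big)^2.$$

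*Proof.* **[Spectrum of $T$]** Take any design and let $W=\int\psi\otimes\psi\,d\pi$. Then $\operatorname{tr}W\le Q^2$ and $T=U^{1/2}WU^{1/2}$. Write $\tau_j=\sigma_j(T)$ for all $j$. These are also the eigenvalues of $W^{1/2}U_0W^{1/2}+tW$, whose first summand has rank at most $p$. Weyl's inequality gives
$$\sum_{j>p}\tau_j\le t\operatorname{tr}W\le p\tau.\tag{5}$$
In particular $q<2p$. Apply Horn's inequality to $U^{1/2}W^{1/2}$, on the finite-dimensional invariant space spanned by the ranges of $U_0$ and $W$. Together with Hölder's inequality, it gives
$$\sum_{j\le p}\tau_j^{1/3}\le\sum_{j\le p}\sigma_j(W)^{1/3}\big(\sigma_j(U_0)+t\big)^{1/3}\le Q^{2/3}S_U^{2/3}=\Gamma.\tag{6}$$
Since $S_U\ge p\sqrt t$, we also have $p\tau^{1/3}\le\Gamma$. Splitting the traces at index $p$ yields $\operatorname{tr}T(T+\tau)^{-1}\le2p$ and $\operatorname{tr}T(T+\tau)^{-2/3}\le2\Gamma$. Hence every design satisfies
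$$\operatorname{tr}T\chi(T)\le4.\tag{7}$$

**[Termination]** Let $\Phi(u)=\int_0^u\chi$ and $F(T)=\operatorname{tr}\Phi(T)$. From $\Gamma\ge p\tau^{1/3}$ we get $\chi\le2/(p\tau)$ and $|\chi'|\le2/(p\tau^2)$ on $[0,\infty)$. Since $\|\xi(y)\|^2\le\ell p\tau$, we have $0\le F\le2\ell$ for every design.

Suppose $y$ violates (1), and let $D=\xi(y)\otimes\xi(y)-T$. Then $\operatorname{tr}\chi(T)D>1$ by (7), and $\|D\|_{\rm HS}^2\le2(\ell p\tau)^2$. Positive matrices satisfy $\|\chi(T')-\chi(T)\|_{\rm HS}\le\sup|\chi'|\,\|T'-T\|_{\rm HS}$, as one sees by pairing their eigenbases. The derivative of $s\mapsto F(T+sD)$ is $\operatorname{tr}\chi(T+sD)D$, so it is at least $1-4p\ell^2s$ on $[0,1]$. Each update therefore increases $F$ by at least $\epsilon-2p\ell^2\epsilon^2=1/(8p\ell^2)$. This bounds the number of updates.

**[Bound (a)]** For $j\le q$ we have $\tau_j+\tau\le2\tau_j$, so $\omega_j\le2\tau_j\chi(\tau_j)$. Since $a_j(y)=\langle\xi(y),e_j\rangle/\sqrt{\tau_j}$, condition (1) gives $\sum_j\omega_ja_j(y)^2\le10$ for every $y$. Conclude by Cauchy–Schwarz.

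**[Bound (b)]** Let $P$ project on the span of $e_1,\dots,e_q$. Then $\Pi=U^{1/2}PU^{-1/2}$, so
$$((I-\Pi)v)(y)=\langle U^{-1/2}v,P^\perp\xi(y)\rangle.$$
We have $\chi(T)\succeq P^\perp/(2p\tau)$. Hence (1) gives $\|P^\perp\xi(y)\|^2\le10p\tau=10Q^2t$.

**[Bound (c)]** From (2),
$$\int a_j(y)\psi(y)\,d\pi(y)=Wa_j=g_j,\qquad\int a_ia_j\,d\pi=\langle a_i,g_j\rangle=\delta_{ij}.$$
So we may take $w_j=\int a_j(y)w_y\,d\pi(y)$. Bessel's inequality in $L^2(\pi)$, applied to each coordinate, gives $\sum_j\|w_j\|^2\le\int\|w_y\|^2d\pi\le R^2$. In the same way, $\sum_j\|g_j\|^2\le Q^2$.

**[Bound (d)]** We have $\omega_j^{-2}\le\Gamma^2\tau_j^{-2/3}$ and $\langle g_j,Ug_j\rangle=\tau_j$. By (6) and $q<2p$, the operator $4U$ contributes at most $8\Gamma^3$. For $A$, Jensen's inequality gives $\langle g,Ag\rangle\le\|g\|^{2/3}\langle g,A^{3/2}g\rangle^{2/3}$. By Hölder's inequality,
$$\sum_j\frac{\langle g_j,Ag_j\rangle}{\tau_j^{2/3}}\le\Big(\sum_j\|g_j\|^2\Big)^{1/3}\Big(\sum_j\langle e_j,U^{-1/2}A^{3/2}U^{-1/2}e_j\rangle\Big)^{2/3}\le\Big(\frac{Q\operatorname{tr}A^{3/2}}t\Big)^{2/3}=:\Gamma'.$$
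The total is at most $8\Gamma^3+\Gamma^2\Gamma'\le9\max(\Gamma,\Gamma')^3$, which gives (d). ∎

To use (d), we dominate the true covariance by the empirical one plus a remainder. Measuring the remainder by traces avoids a logarithm in $m$.

**Lemma 6.2 (Covariance).** *Let $z_1,\dots,z_m$ be i.i.d. in a separable Hilbert space, with $\|z_i\|\le Q$. Let $\Sigma=\mathbb E\,z_1\otimes z_1$ have eigenvalues $s_j$, and put $\theta=\sum_{j>p}s_j$. Let $\hat\Sigma$ be the empirical version of $\Sigma$, and $\hat\Sigma_p$ its rank-$p$ truncation. There is a random positive operator $A$ such that*
$$\Sigma\preceq4\hat\Sigma_p+A,\qquad\mathbb E\operatorname{tr}A\le9\theta+2pQ^2/m.$$
*If $t\ge\max\{Q^2/m,s_{p+1},\theta/p\}$, then moreover*
$$\mathbb E\operatorname{tr}A\le11pt,\qquad\mathbb E\operatorname{tr}A^{3/2}\le50pt^{3/2},\qquad\mathbb E\sum_{j\le p}\sqrt{\sigma_j(\hat\Sigma)+t}\le3\sum_{j\le p}\sqrt{s_j+t}.$$

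*Proof.* Let $P$ project on the top $p$ eigenvectors $v_j$ of $\Sigma$. On its range, put $G_i=Pz_i\otimes Pz_i/Q^2$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\log\mathbb Ee^{-G_i}\preceq-\frac12\mathbb EG_i$. Apply the Lieb–Tropp inequality to
$$G=\frac m2\mathbb EG_1-\sum_iG_i=\frac m{2Q^2}P(\Sigma-2\hat\Sigma)P,$$
treating the deterministic term as one summand. It gives $\mathbb E\operatorname{tr}e^G\le p$. Let $A_1=(2Q^2/m)G_+$, where $G_+$ is the positive part. Since $u_+\le e^u$ and $u_+^2\le e^u$,
$$P\Sigma P\preceq2P\hat\Sigma P+A_1,\qquad\mathbb E\operatorname{tr}A_1^l\le p(2Q^2/m)^l\quad(l=1,2).$$

Let $B=P^\perp\hat\Sigma P^\perp$. Writing $Pv=v-P^\perp v$ shows that $P\hat\Sigma P\preceq2\hat\Sigma+2B$. Also $\Sigma=P\Sigma P+\mathbb EB$. So the domination holds with
$$A=A_1+4(\hat\Sigma-\hat\Sigma_p)+4B+\mathbb EB.$$
By interlacing, $\sigma_j(\hat\Sigma-\hat\Sigma_p)\le\sigma_j(B)$. Moreover,
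$$\mathbb E\operatorname{tr}B=\theta,\qquad\mathbb E\operatorname{tr}B^2\le\operatorname{tr}(\mathbb EB)^2+\tfrac1m\mathbb E\|P^\perp z_1\|^4\le(s_{p+1}+Q^2/m)\theta.$$
Both bounds on $\mathbb E\operatorname{tr}A$ follow. Minkowski's inequality gives $(\mathbb E\operatorname{tr}A^2)^{1/2}\le(2+9\sqrt2)t\sqrt p\le15t\sqrt p$. By Cauchy–Schwarz, $\mathbb E\operatorname{tr}A^{3/2}\le15\sqrt{11}\,pt^{3/2}\le50pt^{3/2}$.

Finally, the sum of the top $p$ singular values is a norm. Applying it to $\hat\Sigma^{1/2}=\hat\Sigma^{1/2}P+\hat\Sigma^{1/2}P^\perp$ gives
$$\sum_{j\le p}\sqrt{\sigma_j(\hat\Sigma)}\le\sum_{j\le p}\|\hat\Sigma^{1/2}v_j\|+\sqrt{p\operatorname{tr}B}.$$
By Jensen's inequality, the right side has mean at most $\sum_{j\le p}\sqrt{s_j}+p\sqrt t$. The last claim follows. ∎

The next lemma allows the noise to depend arbitrarily on the input.

**Lemma 6.3 (Ridge regression).** *If $\mu\ge\kappa^2/n$, then*
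$$\mathbb E[B_\mu\otimes B_\mu]\preceq4N,\qquad\mathbb E[Z_\mu\otimes Z_\mu]\preceq\frac{\kappa^2}{n\mu}V.$$
*If $v$ is fixed and $\langle v,h^*(X)\rangle=w(X)$ almost surely with $w\in\mathcal H_x$, then $\mathbb E\langle v,B_\mu\rangle^2\le\mu\|w\|^2$.*

*Proof.* Put $x_{n+1}=X$. Let $\mathbf K$ be the Gram matrix of the $n+1$ inputs, and let $\mathbf L=\mathbf K(\mathbf K+n\mu I)^{-1}$. By block inversion, the last row of $I-\mathbf L=n\mu(\mathbf K+n\mu I)^{-1}$ is $\eta\,(-\alpha(X)^\top,1)$, with $\eta\ge n\mu/(n\mu+\kappa^2)\ge1/2$.

Fix $v$ and let $\mathbf u=(\langle v,h^*(x_i)\rangle)_{i\le n+1}$. By exchangeability,
$$\mathbb E\langle v,B_\mu\rangle^2\le4\,\mathbb E\big((I-\mathbf L)\mathbf u\big)_{n+1}^2=\frac4{n+1}\mathbb E\|(I-\mathbf L)\mathbf u\|^2.$$
This is at most $4\langle v,Nv\rangle$, because $\|I-\mathbf L\|\le1$. If $w$ exists, then $\mathbf u=\mathbf K^{1/2}z$ with $\|z\|\le\|w\|$. The last claim then follows from $\|(I-\mathbf L)\mathbf K^{1/2}\|^2\le n\mu/4$.

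For the noise, let $s(x)=\operatorname{Var}(v(Y)\mid X=x)$. We have $|\alpha_i(X)|\le2|\mathbf L_{n+1,i}|$ and $\mathbf L^2\preceq\mathbf K/(4n\mu)$. By exchangeability again,
$$\mathbb E\langle v,Z_\mu\rangle^2\le4\,\mathbb E\sum_{i\le n+1}\mathbf L_{n+1,i}^2\,s(x_i)=\frac4{n+1}\mathbb E\sum_{i\le n+1}(\mathbf L^2)_{ii}\,s(x_i)\le\frac{\kappa^2}{n\mu}\langle v,Vv\rangle.\qquad∎$$

A second design, used only in the proof, controls the bias over all candidates.

**Lemma 6.4 (Uniform bias).** *Under Assumption 2, if $\mu\ge\kappa^2/n$, then $\mathbb E\|B_\mu\|_\infty\le\sqrt{10}\,\big(R\sqrt{p\mu}+2Q\sqrt{\nu_p}\big)$.*

*Proof.* Let $P_N$ project on the top $p$ eigenvectors of $N$. Apply Lemma 6.1 to the deterministic operator $U=sP_N+I$, with $s>0$ and $t=1$. Parts (a) and (c), the bound $\omega_j\ge1/p$ and Lemma 6.3 give $\mathbb E\|\Pi B_\mu\|_\infty^2\le10p\mu R^2$. Part (b) and Lemma 6.3 give
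$$\mathbb E\|(I-\Pi)B_\mu\|_\infty^2\le40Q^2\operatorname{tr}(U^{-1}N)\le40Q^2(\nu_p+Q^2/s).$$
Add the square roots and let $s\to\infty$. ∎

**Lemma 6.5 (Projection).** *If $\mu\ge\kappa^2/n$ and $t$ satisfies (4), then*
$$\mathbb E\|\hat P^\perp\hat h_\mu\|\le\sqrt{17}\,\Big(9\sqrt{\nu_p}+3\kappa\sqrt{\frac{pt}{n\mu}}+2Q\sqrt{\frac pn}\Big).$$

*Proof.* Let $P_0$ project on the span of the top $p$ eigenvectors of $N$ and those of $V$. Its rank is at most $2p$. Condition on the labeled sample, and apply Lemma 6.2 with rank $2p$ to the $n$ vectors $\bar h(x_i')$. Here $\hat P^\perp\hat\Sigma_{2p}=0$, so $\operatorname{tr}\hat P^\perp\Sigma\le\operatorname{tr}A$. Also $\theta\le\operatorname{tr}P_0^\perp\Sigma$ by Ky Fan's principle. Since clipping only shrinks vectors,
$$\mathbb E\|\hat P^\perp\bar h\|^2\le9\,\mathbb E\|P_0^\perp\hat h_\mu\|^2+4pQ^2/n.$$
From $\hat h_\mu=h^*+B_\mu+Z_\mu$ and Lemma 6.3,
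$$\big(\mathbb E\|P_0^\perp\hat h_\mu\|^2\big)^{1/2}\le3\sqrt{\nu_p}+\kappa\sqrt{pt/(n\mu)},\qquad\big(\mathbb E\|\hat h_\mu\|^2\big)^{1/2}\le4Q.$$
Finally, $\|\hat P^\perp\hat h_\mu\|=\max(1,\|\hat h_\mu\|/Q)\,\|\hat P^\perp\bar h\|$, and the first factor has second moment at most $17$. Conclude by Cauchy–Schwarz. ∎

### 6.3 Theorem and consequences

**Proof of Theorem 3.2.** By (4), Lemma 6.3 applies to $\mu=\lambda/p$ and to every $\lambda_j$. From (3),
$$\hat h-h^*=\underbrace{-\hat P^\perp\hat h_\mu}_{D_1}+\underbrace{B_\mu}_{D_2}+\underbrace{(I-\Pi)Z_\mu}_{D_3}+\underbrace{\sum_j\langle g_j,B_{\lambda_j}-B_\mu\rangle a_j}_{D_4}+\underbrace{\sum_j\langle g_j,Z_{\lambda_j}\rangle a_j}_{D_5}.$$
Put $\Lambda=Q\kappa S/\sqrt{\lambda n}$, and note that $S\ge p\sqrt t$. Let $A$ be given by Lemma 6.2 for the vectors $\psi(y_i')$, so that $V\preceq4U_0+A$. Let $\mathbb E'$ denote expectation conditional on the $y_i'$. Under $\mathbb E'$, the objects $U,A,g_j,a_j,\lambda_j$ are fixed, and the labeled sample keeps its law.

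**[Bound $D_1$ and $D_2$]** Lemmas 6.5 and 6.4, with $p/n\le\lambda/\kappa^2$, give
$$\mathbb E\|D_1\|_\infty\le\sqrt{17}\big(9Q\sqrt{\nu_p}+3\Lambda+2Q^2\sqrt\lambda/\kappa\big),\qquad\mathbb E\|D_2\|_\infty\le\sqrt{10}\big(R\sqrt\lambda+2Q\sqrt{\nu_p}\big).$$

**[Bound $D_3$]** We have $\operatorname{tr}(U^{-1}V)\le4p+\operatorname{tr}A/t$, whose mean is at most $15p$. By Lemmas 6.1(b) and 6.3,
$$\mathbb E\|D_3\|_\infty^2\le10Q^2t\cdot\frac{\kappa^2p}{n\lambda}\cdot15p\le150\Lambda^2.$$

**[Bound $D_4$]** Since $\mu\le\lambda_j$, Lemma 6.3 gives $\mathbb E'\langle g_j,B_{\lambda_j}-B_\mu\rangle^2\le4\lambda\omega_j\|w_j\|^2$. By Lemma 6.1(a) and (c), $\mathbb E\|D_4\|_\infty^2\le40\lambda R^2$.

**[Bound $D_5$]** By Lemma 6.1(a), Lemma 6.3 and Lemma 6.1(d),
$$\mathbb E'\|D_5\|_\infty^2\le\frac{10\kappa^2}{n\lambda}\sum_j\frac{\langle g_j,Vg_j\rangle}{\omega_j^2}\le\frac{90Q^2\kappa^2}{n\lambda}\Big(S_U+\frac{\operatorname{tr}A^{3/2}}t\Big)^2.$$
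Take the square root and then the expectation. Lemma 6.2 gives $\mathbb E\|D_5\|_\infty\le53\sqrt{90}\,\Lambda$.

**[Conclusion]** Add the five bounds and apply Lemma 3.1. ∎

**Proof of Corollary 3.3.** Since $N\preceq M_c$, we have $\nu_p\le\Omega p^{1-r}/(r-1)$ for every $c$.

Suppose $c<1$. Then $\sigma_j(V)\le\Omega'j^{-r}$ with $\Omega'=\Omega/(1-c)$. Take any $p$ with $p^{\min(r,2)}\le\min(n,m)$. Let $S_r(p)$ equal $1$, $\log(ep)$ or $p^{1-r/2}$ according as $r>2$, $r=2$ or $r<2$. The choices
$$t=\frac{Q^2}m+\frac r{r-1}\Omega'p^{-r},\qquad\lambda=\frac{\kappa^2S_r(p)}{\sqrt n}$$
satisfy (4), and $S\le\sum_{j\le p}\sqrt{\sigma_j(V)}+p\sqrt t\lesssim S_r(p)$. Theorem 3.2 gives
$$\mathbb E\,\mathcal E(\hat f)\lesssim S_r(p)^{1/2}n^{-1/4}+p^{-(r-1)/2}.$$

Suppose $c=1$. For $p\le\min(n,m)$, the choices $t=Q^2/p$ and $\lambda=\kappa^2\sqrt{p/n}$ satisfy (4), because $\operatorname{tr}V\le Q^2$. By Cauchy–Schwarz, $S\le Q\sqrt{2p}$. Hence
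$$\mathbb E\,\mathcal E(\hat f)\lesssim(p/n)^{1/4}+p^{-(r-1)/2}.$$
Substituting the stated values of $p$ gives the rates. ∎

**Proof of Remark 3.1.** Keep half of the pairs for validation, and form $L$ disjoint blocks of $2n'$ pairs from the rest. In each block, $n'$ pairs are the labeled sample, and the others supply the $x_i'$ and $y_i'$. Run Algorithm 1 for all triples such that $p$, $t/Q^2$ and $\lambda/\kappa^2$ are powers of two in $[1/n,n]$, with $p\ge1$.

In the preceding proof, round $p$ down, cap $t$ at $Q^2$, and round $t/Q^2$ and $\lambda/\kappa^2$ up. This preserves (4) and changes only constants, so one grid point has expected excess risk $O(\varepsilon_{n'})$. By Markov's inequality, with probability at least $1-2^{-L}\ge1-\delta/2$, some block achieves at most twice this value.

Return the predictor with the least validation risk among the $O(L\log^3n)$ computed. The loss lies in $[0,4Q^2]$. By Hoeffding's inequality, with probability at least $1-\delta/2$ the selection costs $O\big(\sqrt{(L+\log\log n)/n}\big)$, which is $O(\varepsilon_{n'})$. ∎

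**Proof of Proposition 4.2.** Condition on the $y_i'$. Let $\check P$ project on the retained $\hat u_j$, and let $p'\le p$ be their number. The functions $\hat u_j/\sqrt{\hat\sigma_j}$ are orthonormal for the empirical law of the $y_i'$. As in Lemma 6.1(c), it follows that $\langle\hat u_j,h^*(X)\rangle=w_j(X)$ with $\sum_j\hat\sigma_j\|w_j\|^2\le R^2$.

By Lemma 6.3, the squared bias in the retained directions is at most $\sum_j\mu_j\|w_j\|^2\le R^2\kappa^2/(nt)$. With $A$ as in Lemma 6.2, the noise contributes at most
$$t\sum_j\langle\hat u_j,V\hat u_j\rangle/\hat\sigma_j\le4tp'+\operatorname{tr}\check PA.$$
The discarded part contributes $\operatorname{tr}\check P^\perp N\le\operatorname{tr}\check P^\perp V\le4t(p-p')+\operatorname{tr}\check P^\perp A$. The cross terms vanish, and $\mathbb E\operatorname{tr}A\le11pt$. ∎

### 6.4 Lower bounds

**Proof of Theorem 4.1.** All three parts use one construction. The first two follow Assouad's method.

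**[Construction]** Fix a finite set $\mathcal J\subset\{2,3,\dots\}$, a probability vector $(\beta_j)_{j\in\mathcal J}$, an integer $K$, and numbers $0<\gamma\le b_j\le1$. The inputs are $x=(j,l,s)\in\mathcal J\times\{1,\dots,K\}\times\{\pm1\}$, with probability $\beta_j/(2K)$. We call $(j,l)$ the *cell* of $x$. Set $\phi(x)=s\,\mathbf f_{jl}$, where the $\mathbf f_{jl}$ are orthonormal.

Let $\mathbf e_1,\mathbf e_2,\dots$ be orthonormal. The output kernel is linear, on one of the following sets of unit vectors:
$$\mathcal Y_0=\Big\{\pm\sqrt{1-b_j^2}\,\mathbf e_1\pm b_j\mathbf e_j:j\in\mathcal J\Big\},\qquad\mathcal Y_1=\mathcal Y_0\cup\{\pm\mathbf e_j:j\in\mathcal J\}.$$
For an array of signs $\vartheta=(\vartheta_{jl})$, the output at $x$ is $Y=\eta\sqrt{1-b_j^2}\,\mathbf e_1+\zeta b_j\mathbf e_j$. Here $\eta$ and $\zeta$ are independent signs with means $0$ and $s\vartheta_{jl}\gamma/b_j$. The construction has the following properties.

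- Neither marginal depends on $\vartheta$, because $s$ is symmetric.
- We have $h^*(x)=\gamma s\vartheta_{jl}\mathbf e_j$, so $w_y=\gamma\sum_{j,l}\vartheta_{jl}\langle y,\mathbf e_j\rangle\mathbf f_{jl}$. Assumption 2 holds with $R=\gamma\sqrt K$ on $\mathcal Y_1$, and with $R=\gamma\sqrt K\max_jb_j$ on $\mathcal Y_0$.
- The operators $V$ and $N$ are diagonal. Their entries at $j\in\mathcal J$ are $\beta_jb_j^2$ and $\beta_j\gamma^2$, and their entries at index $1$ are at most $1$. To verify Assumption 1, it suffices to bound the entry at $j$ by $j^{-r}$.
- On $\mathcal Y_1$, the conditional excess risk of $y$ at $x$ is $2\gamma(1-s\vartheta_{jl}\langle y,\mathbf e_j\rangle)$.

**[Testing]** Suppose that
$$2n\beta_j\gamma^2\le Kb_j^2\quad\text{for all }j\in\mathcal J.\tag{8}$$
Two laws that differ only in $\vartheta_{jl}$ have Hellinger affinity
$$1-\frac{\beta_j}K\Big(1-\sqrt{1-\gamma^2/b_j^2}\Big)\ge1-\frac1{2n}.$$
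Their $n$-fold products have affinity at least $1/2$, so $\int\min(dP,dP')\ge1/8$ by Le Cam's inequality.

Fix $x$ in cell $(j,l)$. Over the two values of $\vartheta_{jl}$, the conditional excess risks of any $y\in\mathcal Y_1$ sum to $4\gamma$. The distances from any vector to $h^*(x)$ sum to at least $2\gamma$. Averaging over uniform $\vartheta$ and over $x$ gives
$$\max_\vartheta\mathbb E\,\mathcal E(\tilde f)\ge\frac\gamma4\ \text{ on }\mathcal Y_1,\qquad\max_\vartheta\mathbb E\|\tilde h-h^*\|\ge\frac\gamma8\ \text{ on either set}.\tag{9}$$

**[Part (i)]** Use $\mathcal Y_1$ and $\gamma=K^{-1/2}$, so that $R=1$. In each case below, substitution gives (8), and $\gamma\le b_j\le1$ for large $n$.

*Case $c<1$, $r>2$.* Take $\mathcal J=\{2\}$, $b_2^2=2^{-r}$ and $K=\lceil\sqrt{2^{r+1}n}\rceil$. Then $\beta_2b_2^2=2^{-r}$ and $\gamma\asymp n^{-1/4}$.

*Case $c<1$, $r=2$.* Let $\mathcal J$ consist of the integers in $[n^{1/8},n^{1/4}]$, and let $L_n=\sum_{j\in\mathcal J}1/j\asymp\log n$. Take $\beta_j=1/(jL_n)$, $b_j^2=L_n/j$ and $K=\lceil\sqrt{2n}/L_n\rceil$. Then $\beta_jb_j^2=j^{-2}$ and $\gamma\asymp n^{-1/4}\sqrt{\log n}$.

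From now on, $\mathcal J=\{2,\dots,J+1\}$ and $\beta_j=1/J$.

*Case $c<1$, $r<2$.* Take $J+1=\lfloor n^{1/r}\rfloor$, $b_j=\gamma$ and $K=\lceil2n/J\rceil$. Then $\beta_jb_j^2\le1/(2n)\le(J+1)^{-r}$ and $\gamma\asymp n^{-(r-1)/(2r)}$.

*Case $c=1$.* Take $J+1=\lfloor n^{1/(2r-1)}\rfloor$, so that
$$\sqrt{2nJ}\ge(J+1)^r,\qquad(J/n)^{1/4}\asymp n^{-(r-1)/(4r-2)}.\tag{10}$$
Take $b_j=1$ and $K=\lceil\sqrt{2n/J}\rceil$. Then $\beta_j\gamma^2=1/(JK)\le(J+1)^{-r}$ and $\gamma\asymp(J/n)^{1/4}$.

In all four cases, (9) proves the claim.

**[Part (ii)]** Keep $J$ as in (10). Use $\mathcal Y_0$, with $K=\lceil2n/J\rceil$ and $b_j=\gamma=K^{-1/4}$. Then $R=\gamma^2\sqrt K=1$ and (8) holds. By (10), $\beta_jb_j^2=1/(J\sqrt K)\le(J+1)^{-r}$. Since $\gamma\asymp(J/n)^{1/4}$, (9) proves the claim.

**[Part (iii)]** Keep $J$ as in (10). Use $\mathcal Y_1$, with $\vartheta\equiv1$, $K=\lceil800\sqrt{n/J}\rceil$ and $b_j=\gamma=K^{-1/2}$. By (10), this problem lies in $\mathcal P_{r,0}$, and $\gamma\asymp(J/n)^{1/4}$. The mean number of observations per cell is $\bar n=n/(JK)$. It grows polynomially in $n$ and satisfies $\gamma\sqrt{\bar n}\le1/800$. We may assume $\gamma\le1/10$.

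Let $n_{jl}$ be the number of observations in cell $(j,l)$. Here $\zeta=s$, so for every $\mu$,
$$\hat h_\mu(j,l,s)=\frac{s\,n_{jl}}{n_{jl}+n\mu}\,(z_{jl}\mathbf e_1+\gamma\mathbf e_j),$$
where $z_{jl}$ is $\sqrt{1-\gamma^2}$ times the mean of $n_{jl}$ independent uniform signs.

By Chernoff's bound, all $n_{jl}$ lie in $[\bar n/2,2\bar n]$ with probability tending to one. Condition on such inputs. The values of a sum of $u$ signs are spaced by $2$, and each has probability at most $u^{-1/2}$. Therefore
$$\mathbb P(|z_{jl}|<100\gamma)\le200\gamma\sqrt{\bar n}+\sqrt{2/\bar n}\le\tfrac14+o(1).$$
The $z_{jl}$ are conditionally independent. So, with probability tending to one, at least half of the cells satisfy $|z_{jl}|\ge100\gamma$. Call these cells *noisy*. We work on this event, which involves no hyperparameter.

We next show that every OEL projector $P$ nearly fixes $\mathbf e_1$. Let $u=\langle\mathbf e_1,\hat M_c\mathbf e_1\rangle$ and $u'=\operatorname{tr}\hat M_c-u$. In the supervised part of $\hat M_c$, the cells have weights proportional to $n_{jl}^3/(n_{jl}+n\mu)^2$. Whatever $\mu$ is, these differ by a factor of at most $64$. For this part, the ratio $u'/u$ is thus at most $128/100^2$. For $\hat V$, the ratio is $\gamma^2/(1-\gamma^2)$, which is smaller. Hence $u'\le128u/100^2$ for every $c$.

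Let $P_1=\mathbf e_1\otimes\mathbf e_1$. Since $P$ projects on the top $p\ge1$ eigenvectors, $\operatorname{tr}P^\perp\hat M_c\le\operatorname{tr}P_1^\perp\hat M_c=u'$. It follows that
$$\sqrt u\,\|P^\perp\mathbf e_1\|=\|P^\perp P_1\hat M_c^{1/2}\|_{\rm HS}\le\|P^\perp\hat M_c^{1/2}\|_{\rm HS}+\|P_1^\perp\hat M_c^{1/2}\|_{\rm HS}\le2\sqrt{u'}.$$
So $\|P^\perp\mathbf e_1\|\le0.23$. This also holds for $P=I$, which is IOKR.

On a noisy cell, and for any ridge parameter $\mu'$, the vector $P\hat h_{\mu'}(x)$ is therefore a positive multiple of $\pm\mathbf e_1+v$ with $\|v\|\le1/4$. All candidates have unit norm, so the decoder maximizes the inner product with $\pm\mathbf e_1+v$. The candidates $\pm\mathbf e_j$ score at most $1/4$, while some element of $\mathcal Y_0$ scores at least $\sqrt{1-\gamma^2}-1/4>1/4$. The decoder thus returns an element of $\mathcal Y_0$, whose conditional excess risk is at least $2\gamma(1-\gamma)\ge\gamma$. The noisy cells have mass at least $1/2$, so the excess risk is at least $\gamma/2$. ∎
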